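\documentclass[a4paper,10pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Remark}{Remark}
\newenvironment{remark}{\begin{Remark}\normalfont}{\hfill$\blacktriangleright$\end{Remark}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\theenumi)}

\newcommand{\eps}{\varepsilon}
\newcommand{\fR}{\mathbb{R}}
\newcommand{\fZ}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}

\title{Infinitely many coexisting rhythms of a pacer cell\\ with a periodic Zeitgeber}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In the pacer cell model of Beersma, Broer, Efstathiou, Gargar and Hoveijn, a periodic Zeitgeber $Z$ delays the end of a cell's activity and advances its next onset. Successive onsets are related by a circle map with four parameters. We ask how many stable rhythms one cell can have. For non-constant analytic $Z$, put $\sigma_*=1/\max(-Z')$. Known theorems imply that the number is finite if the strength of the delay is at most $\sigma_*$, or if that of the advance is less than $\sigma_*$. We show that neither bound can be raised. Our only further assumption is that $Z'$ takes its minimum at one non-degenerate point per period, as it does for a sinusoid. There is then a Cantor set of parameter values, with both strengths arbitrarily little above $\sigma_*$, for which the cell has infinitely many stable periodic orbits with different synchronization ratios. Here an onset is the first time at which the phase reaches its threshold, and the circle map has jumps. The orbits avoid the jumps, and each of them survives a sufficiently small change of the parameters.
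\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection*{Setting of the problem}
A biological clock exposed to a periodic stimulus, or \emph{Zeitgeber}, may lock to it and complete $q$ cycles in every $p$ periods of the stimulus. If several locked states are stable at once, the rhythm that is observed depends on the initial phase. This article concerns the number of such states.

We use the model of a single circadian pacer cell proposed by Beersma, Broer, Efstathiou, Gargar and Hoveijn \cite{bbegh}. It belongs to the class of threshold models, see \cite{arn,dgs,gm}. The Zeitgeber acts through a phase delay of strength $\eps$ and a phase advance of strength $\eta$. The analysis in \cite{bbegh} is devoted to the case where the resulting circle map is a diffeomorphism. For the standard sinusoidal Zeitgeber this means $\eps,\eta<1/\pi$. A synchronized cell then has just one ratio $p:q$, and inside the main tongue it has just one stable entrained state. A larger delay folds the map, and a larger advance tears it. Remarks 2 and 3 of \cite{bbegh} explain how to define the dynamics in the latter case, but do not analyze it.

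Folds alone give only limited coexistence. For the standard Zeitgeber and $\eta=0$ one obtains the Arnol'd map, which has at most two stable periodic orbits, see \cite{boy} for its bistability. By a theorem of Martens, de Melo and van Strien \cite{mms}, any analytic circle map has only finitely many. Kozlovski \cite{koz} investigates how their number behaves when a smooth map is perturbed. For piecewise $C^2$ maps with non-flat singular points of orders at least one, Brand\~ao, Palis and Pinheiro \cite{bpp} prove that there are finitely many non-periodic attractors; their theorem does not bound the periodic ones. Closest to our setting is the work of Derks, Glendinning and Skeldon \cite{dgs}. They show that a jump of a threshold map typically has a square root singularity on one side, and they describe the associated saddle-node and border collision bifurcations and the interplay of jumps with folds.

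In two dimensions infinitely many stable orbits are known to occur, both for diffeomorphisms \cite{bmp,new} and for piecewise linear maps \cite{sim}. We are not aware of such a result for a one-dimensional threshold model with a prescribed forcing.

\subsection*{Main questions}
We keep the Zeitgeber fixed and vary only the four parameters of the cell.
\begin{enumerate}\itemsep 0pt
\item Does a pacer cell always have a finite number of stable rhythms?
\item If not, up to which strengths of delay and advance is finiteness guaranteed?
\end{enumerate}

\subsection*{Summary of results}
Let $Z$ be analytic and non-constant, and put $\sigma_*=1/\max(-Z')$. For the standard Zeitgeber, $\sigma_*=1/\pi$. The number of stable periodic orbits is finite if $\eps\leq\sigma_*$ or $\eta<\sigma_*$. This is proposition \ref{pro:finite}, a short deduction from known theorems.

The main result, theorem \ref{the:main}, shows that both bounds are sharp, and sharp at the same time. It applies whenever $Z'$ takes its minimum at a single non-degenerate point per period. There are then parameter values with $\eps$ and $\eta$ arbitrarily little above $\sigma_*$ at which the cell synchronizes stably in infinitely many different ratios. For the standard Zeitgeber, finiteness thus breaks down at the very corner of the square studied in \cite{bbegh}. We obtain a Cantor set of such parameter values, and for every $n$ an open set with at least $n$ stable rhythms. The maps in question are discontinuous. The continuous borderline case $\eta=\sigma_*<\eps$ is left open.

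The plan of the proof is borrowed from Newhouse \cite{new}, see also \cite{bmp}: find a degenerate configuration whose unfolding contains a stable orbit together with a new configuration of the same kind. We identify such a configuration for the pacer cell, a loop through both turning points and the square root singularity. We then show that the four parameters suffice to create and unfold it.

\section{Biological model}\label{sec:bio}
We recall the model of \cite{bbegh}, with the period of the Zeitgeber as unit of time. The cell has an intrinsic period $\tau$ and an intrinsic duration of activity $\alpha$. At an onset time $t_n$ its phase $\theta$ is zero, and from then on $\theta$ grows at unit rate. At time $t_n+\alpha$ the phase is set back, once, by $\eps Z(t_n+\alpha)$. The next onset takes place as soon as $\theta$ reaches the moving threshold $\tau-\eta Z(t)$. Hence
\begin{equation}\label{eq:onset}
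t_{n+1}+\eta Z(t_{n+1})=t_n+\tau+\eps Z(t_n+\alpha).
\end{equation}
The values of $Z$ lie in $[0,1]$. We call $\mu=(\eps,\eta,\alpha,\tau)$ \emph{admissible} if
\begin{equation*}
0\leq\eps<\alpha,\qquad \eta\geq0,\qquad \alpha+\eta<\tau.
\end{equation*}
These inequalities imply the consistency conditions of \cite{bbegh}. They also ensure that all solutions of \eqref{eq:onset} are later than $t_n+\alpha$, so that the next onset is the smallest solution.

\section{Mathematical model}\label{sec:math}
\begin{definition}[Zeitgeber]
A Zeitgeber is a non-constant real analytic function $Z:\fR\to[0,1]$ of period $1$. Its critical strength is $\sigma_*=1/\max(-Z')$. We call $Z$ generic if $Z'$ attains its minimum at only one point modulo $1$, and $Z'''>0$ at that point.
\end{definition}
The \emph{standard Zeitgeber} $Z(t)=\frac12(1+\sin 2\pi t)$ is generic.

\textbf{The circle map.} For $\eps,\eta\geq0$ and $\alpha,\tau\in\fR$, put $U_\sigma(t)=t+\sigma Z(t)$ and
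\begin{equation*}
G(t)=U_\eps(t+\alpha)-\alpha+\tau,\qquad W(y)=\min\{t \mid U_\eta(t)=y\},\qquad F=W\circ G.
\end{equation*}
Then $t_{n+1}=F(t_n)$. The function $W$ is strictly increasing, and $F(t+1)=F(t)+1$. So $F$ induces a map $f_\mu$ of the circle. If $\eta<\sigma_*$, then $W=U_\eta^{-1}$ is analytic and $f_\mu$ is the map of \cite[Proposition 1]{bbegh}. If $\eta>\sigma_*$, then $W$ has jumps. The map has turning points precisely when $\eps>\sigma_*$.

\begin{definition}[Stable orbit]
Suppose $F^q(t)=t+p$ for integers $q\geq1$ and $p$. The periodic orbit of $t$ has ratio $p/q$. It is stable if $F^q$ is differentiable at $t$ and $|(F^q)'(t)|<1$. A stable orbit is persistent if $F$ is analytic in time and parameters near each of its points.
\end{definition}
A persistent stable orbit attracts an open set of initial phases. By the implicit function theorem it continues, with the same ratio, to all nearby parameter values.

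\begin{remark}\label{rem:shift}
Adding an integer to $\alpha$ leaves $F$ unchanged. Adding an integer to $\tau$ adds that integer to $F$ and to all ratios. So $f_\mu$ depends on $\alpha$ and $\tau$ only modulo $1$, and admissibility can always be arranged afterwards. A translation of the argument of $Z$ conjugates $F$ by a translation.
\end{remark}

\section{Analysis of the mathematical model}\label{sec:analysis}
We first state the results and then describe the steps of the construction. All proofs are in the appendices.

\subsection{The number of stable periodic orbits}
\begin{proposition}[Finitely many rhythms]\label{pro:finite}
Let $Z$ be a Zeitgeber. If $\eps\leq\sigma_*$ or $\eta<\sigma_*$, then $f_\mu$ has finitely many stable periodic orbits.
\end{proposition}

\begin{theorem}[Infinitely many rhythms]\label{the:main}
Let $Z$ be a generic Zeitgeber, and let $\mu_*=(\sigma_*,\sigma_*,\alpha_*,\tau_*)$ with integers $\alpha_*$ and $\tau_*$. Every neighborhood of $\mu_*$ contains a Cantor set of parameter values $\mu$, all with $\eps,\eta>\sigma_*$, for which $f_\mu$ has infinitely many persistent stable periodic orbits with pairwise different ratios.
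\end{theorem}

If $\alpha_*>\sigma_*$ and $\tau_*>\alpha_*+\sigma_*$, all parameter values near $\mu_*$ are admissible. Any finite number of the orbits persist together, so we have the following consequence.

\begin{corollary}[Standard Zeitgeber]
Let $Z(t)=\frac12(1+\sin2\pi t)$. Every neighborhood of $(\frac1\pi,\frac1\pi,1,2)$ contains admissible parameter values with infinitely many stable periodic orbits. For each $n$ it also contains a non-empty open set on which there are stable orbits of at least $n$ different ratios.
\end{corollary}

\subsection{The circle map near the critical strength}\label{sec:near}
From now on $Z$ is generic. By remark \ref{rem:shift} we may assume that $Z'$ has its minimum at $0$ and that $\alpha_*=\tau_*=0$. Put $\kappa=\sigma_*Z'''(0)/6>0$ and
\begin{equation*}
\sigma(h)=-1/Z'(-h)=\sigma_*\big(1+3\kappa h^2+\cO(h^3)\big).
\end{equation*}
Integration of $U_{\sigma(h)}'(t)=\sigma(h)\big(Z'(t)-Z'(-h)\big)$ gives
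\begin{equation}\label{eq:E}
U_{\sigma(h)}(t)-U_{\sigma(h)}(-h)=(t+h)^2E(t,h),\qquad E(t,h)=\kappa(t-2h)+\cO(t^2+h^2),
\end{equation}
with $E$ analytic. We take $\eps=\sigma(h)$ and $\eta=\sigma(k)$, with $h>0$ and $k\geq0$ small.

\textbf{The jump.} Put $s=-k$ and $y_*=U_\eta(s)$, and let $\ell=2k+\cO(k^2)$ be the zero of $E(\cdot,k)$ near $0$. These are analytic functions of $k$, also at $k=0$. For $k=0$ we have $s=\ell=0$, and $W$ is continuous. For $k>0$ the point $s$ is the only local maximum of $U_\eta$ modulo $1$, and at $y_*$ the function $W$ jumps from $s$ to $\ell$. In that case
\begin{equation*}
u=(s-t)\sqrt{-E(t,k)}
\end{equation*}
is an analytic coordinate near $s$, in which $U_\eta=y_*-u^2$. For small $\xi>0$ we therefore have
\begin{equation}\label{eq:W}
u\big(W(y_*-\xi)\big)=\sqrt{\xi},\qquad W(y_*+\xi)=V(\xi).
\end{equation}
Here $V$ is the local inverse of $U_\eta-y_*$ at $\ell$. It is analytic near $0$, with $V(0)=\ell$ and $V'>0$.

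\textbf{The fold.} Modulo $1$ the function $G$ has two critical points, both non-degenerate: a maximum at $b=-h-\alpha$ and a minimum at $c=h-\alpha+\cO(h^2)$. We replace $\tau$ by $\delta=G(b)-y_*$. The parameters are then $(h,k,\alpha,\delta)$, and
\begin{equation}\label{eq:G}
G(t)=y_*+\delta+U_\eps(t+\alpha)-U_\eps(-h).
\end{equation}
For $\delta=0$ the function $G-y_*$ has a simple zero $w=2h-\alpha+\cO(h^2)$, with $G'(w)>0$. It continues analytically to nearby parameter values. We usually suppress the dependence of these points on the parameters.

\begin{definition}[Connection]
A point $t$ is smooth if $G(t)\notin y_*+\fZ$, and regular if in addition $G'(t)\neq0$. A relation $F^m(t)=t'+j$, with integers $m\geq1$ and $j$, is a connection from $t$ to $t'$ if $t,\ldots,F^{m-1}(t)$ are regular. It has length $m$ and shift $j$. It is increasing if $(F^m)'(t)>0$.
\end{definition}

At a smooth point the smallest solution of \eqref{eq:onset} is simple, so $F$ is analytic there in time and parameters. This includes $k=0$, where we may let $k$ take both signs when using the implicit function theorem. Along a connection, $F^m$ is a local diffeomorphism depending analytically on the parameters.

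We begin on a curve of saddle-node bifurcations of fixed points.

\begin{lemma}[Saddle-node curve]\label{lem:sn}
Let $k=\delta=0$. There are analytic functions $\alpha(h)=3h+\cO(h^2)$ and $z(h)=-\frac43h+\cO(h^2)$ such that the following holds for $\alpha=\alpha(h)$ and small $h>0$.
\begin{enumerate}\itemsep 0pt
\item We have $b<c<z<w<0$. Modulo $1$, the only points that are not regular are $b$, $c$ and $w$.
\item $F$ is continuous, decreases on $[b,c]$ and increases on $[c,b+1]$. Also $F(b)=F(w)=0$.
\item $F(z)=z$, $F'(z)=1$, $F''(z)>0$, and $F(t)>t$ for $t\notin z+\fZ$.
\item As $h\to0$, $\mu$ tends to $\mu_*$ and $F$ tends uniformly to the identity.
\end{enumerate}
\end{lemma}

On this curve an orbit can leave $z$ to the right, go around the circle, and return to $z$ through the fold. Such homoclinic orbits are known to generate hyperbolic periodic orbits \cite{ls}. We need the following version, which we prove directly.

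\begin{lemma}[A repelling orbit]\label{lem:rep}
The saddle-node curve contains points $\mu_1$, with $h$ arbitrarily small, at which there are a compact interval $I\subset(c,w)$, an integer $Q$ and an analytic map $\phi:I\to\operatorname{int}I$ with these properties.
\begin{enumerate}\itemsep 0pt
\item We have $-\frac12<\phi'<0$, and $F^Q(\phi(t))=t+1$ is a connection for each $t\in I$. The fixed point $a$ of $\phi$ satisfies $a>z$.
\item There is a point $a^\circ\neq a$ in $\operatorname{int}I$ with $F(a^\circ)=a$.
\item There are points $b^\circ,c^\circ,w^\circ>a$ in $\operatorname{int}I$ with increasing connections to $b,c,w$ respectively. For $w^\circ$ there are two choices, whose connections have equal shifts and lengths differing by one.
\item There is a connection $F^N(0)=a+1$, and $F^N(0)-a-1$ does not vanish identically along the saddle-node curve near $\mu_1$.
\end{enumerate}
\end{lemma}

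The map $\phi$ and the points in i)--iii) continue analytically, with the same connections, to all $(h,k,\alpha,\delta)$ near $\mu_1$. Part iv) refers to this continuation. The rest of the construction takes place in such a neighborhood.

\subsection{Loops and their reproduction}\label{sec:loops}
The configuration to be reproduced consists of two orbit segments. One leads from $c$ to the square root singularity, which it meets with a tangency of order four. The other leads from $s$ back to $c$.

\begin{definition}[Loop]\label{def:loop}
Let $\Sigma$ be an analytic two-dimensional disc in the region $k>0$ of parameter space. A point $\mu_0\in\Sigma$ is a loop if there are integers $m_1,m_2\geq1$ and $j_1,j_2$ with these properties.
\begin{enumerate}\itemsep 0pt
\item At $\mu_0$ the points $c,\ldots,F^{m_1-1}(c)$ are smooth. For $t$ near $c$ and $\mu\in\Sigma$ near $\mu_0$,
\begin{equation}\label{eq:A}
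A(t):=G(F^{m_1}(t))-y_*-j_1=\Delta(\mu)-(t-c)^4H(t,\mu),
\end{equation}
where $\Delta$ and $H$ are analytic, $\Delta(\mu_0)=0$ and $H>0$.
\item At $\mu_0$ there is a connection $F^{m_2}(s)=c+j_2$.
\item The functions $\Delta$ and $\Gamma=F^{m_2}(s)-c-j_2$ are local coordinates on $\Sigma$ at $\mu_0$.
\end{enumerate}
\end{definition}

\begin{proposition}[The first loop]\label{pro:first}
Every neighborhood of $\mu_1$ contains a disc $\Sigma$ as above which contains a loop, and on which a connection $F^{m_0}(\ell)=a+j_0$ holds identically.
\end{proposition}

Two relations define this disc. The first sends $c$ to $b$, which produces the fourth power in \eqref{eq:A}. The second sends $\ell$ to $a$. An orbit that passes just to the right of the jump of $W$ therefore follows the repelling orbit for a long time, after which it can be guided to $w$ or to $c$.

To keep track of ratios, we call $Qj-m$ the \emph{defect} of a connection of length $m$ and shift $j$. Defects add when connections are concatenated, and a lap along the orbit of $a$ has defect zero. The defects of a loop are $e_1=Qj_1-m_1$ and $e_2=Qj_2-m_2$.

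\begin{lemma}[Exits from the jump]\label{lem:exit}
After shrinking $\Sigma$ around its loop, there are sequences of positive analytic functions $\xi_n^w$ and $\xi_n^c$ on $\Sigma$ such that, for $t=w$ and for $t=c$:
\begin{enumerate}\itemsep 0pt
\item $\xi^t_n$ and $(\xi_n^t)^{1/4}$ tend to zero in the $C^1$ norm;
\item throughout $\Sigma$ there is an increasing connection from $V(\xi_n^t)$ to $t$, whose length tends to infinity with $n$ and whose defect $d_t$ is independent of $n$.
\end{enumerate}
The sequences can be chosen so that $d_w\neq1$.
\end{lemma}

\begin{proposition}[Reproduction]\label{pro:repro}
Let $\mu_0\in\Sigma$ be a loop with integers $m_1,m_2,j_1,j_2$. Every neighborhood of $\mu_0$ in $\Sigma$ contains a loop $\tilde\mu\neq\mu_0$ at which there is a persistent stable orbit satisfying $F^q(t)=t+p$, where
\begin{equation}\label{eq:pq}
q=m_1+m_2+1,\qquad p=j_1+j_2.
\end{equation}
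The integer $\tilde m_1$ of the new loop can be taken arbitrarily large, and its defects are
\begin{equation}\label{eq:defects}
\tilde e_1=e_1+d_w-1,\qquad \tilde e_2=e_1+e_2+d_c-1.
\end{equation}
\end{proposition}

Theorem \ref{the:main} follows by applying this proposition infinitely often, each time so close to the last loop that the earlier stable orbits survive.

\section{Discussion and conclusion}

\subsection*{Dynamics}
The delay and the advance have separate roles in the construction. The fold supplies contraction: near a loop, a fourth power followed by a square root is still of order two. The square root has positive Schwarzian derivative, which allows a stable orbit that attracts neither turning point. Finally, the jump carries the orbits of $c$ and $s$ away from the new stable orbit, so that they can be used again. In this way two turning points and one jump of $W$ per period produce infinitely many stable orbits.

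\subsection*{Synchronization}
For $\eps\leq\sigma_*$ the map is monotone, and the parameters determine the ratio of synchronization. Theorem \ref{the:main} shows that arbitrarily close to this regime the initial phase may have to decide among infinitely many ratios. No special shape of the Zeitgeber is needed, since the construction starts from its cubic behavior at the moment of steepest descent.

We do not suggest that all these rhythms could be observed. Their periods tend to infinity, and we have no lower bound for their basins. For the standard Zeitgeber, the corollary concerns a cell whose intrinsic period is about twice the period of the stimulus. The result marks a limit on what can be proved about the model for all admissible parameter values.

\subsection*{Future directions}
\paragraph{The borderline.} For $\eta=\sigma_*<\eps$ and generic $Z$, the map is continuous with a cube root singularity. Neither proposition \ref{pro:finite} nor our construction applies, and we do not know whether the number of stable orbits is finite.

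\paragraph{The size of the exceptional set.} The pairs $(\eps,\eta)$ that allow infinitely many stable orbits lie in the quadrant $\eps>\sigma_*$, $\eta\geq\sigma_*$, and for generic $Z$ they accumulate at its corner. It remains to determine their closure, and to decide whether the corresponding set of $\mu$ has measure zero.

\appendix

\section{Bifurcations}\label{sec:bifs}
Two elementary bifurcations are used. The first creates the stable orbits. For periodic orbits near a square root singularity in general, see \cite{dgs}.

\begin{lemma}[Birth of a stable orbit]\label{lem:sink}
Let $X(u,\gamma)=\gamma+M(\gamma)u+\cO(u^2)$ be analytic near the origin, with $M_0=M(0)>0$. For all small $\gamma>0$, the map $R(u)=\sqrt{X(u,\gamma)^4-\gamma^4}$ has a fixed point $u=(4M_0+o(1))\gamma^3$ at which $R'=\frac12+o(1)$.
\end{lemma}

\begin{proof}
The function $\gamma^{-6}\big(X(\gamma^3v,\gamma)^4-\gamma^4\big)$ extends analytically to $\gamma=0$, where it equals $4M_0v$. Hence $\gamma^{-3}R(\gamma^3v)$ converges to $2\sqrt{M_0v}$, in the $C^1$ sense on compact subsets of $v>0$. The limit has the fixed point $v=4M_0$ with derivative $\frac12$, and this fixed point persists.
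\end{proof}

The second bifurcation creates connections. Let $\lambda=\phi'(a)\in(-\frac12,0)$. We use Koenigs' linearization theorem with parameters, see \cite[\S8]{mil}. It says that $L=\lim_n\lambda^{-n}(\phi^n-a)$ is analytic in time and parameters near $(a,\mu_1)$, and that
\begin{equation*}
L\circ\phi=\lambda L,\qquad L(a)=0,\qquad L'(a)=1.
\end{equation*}
The functional equation extends $L$ to $I$, with $L'>0$.

\begin{lemma}[Creating a connection]\label{lem:steer}
Consider an analytic curve of parameter values near $\mu_1$, parametrized by $\nu$ near $0$. Let $x(\nu)\in I$ be analytic, with $x=a$ at $\nu=0$ but not identically. Let $t^\circ$ be one of $a^\circ,b^\circ,c^\circ$. Then there are arbitrarily small $\nu>0$ at which, for some $n$, the function $x-\phi^n(t^\circ)$ has a simple zero.
\end{lemma}

\begin{proof}
Write $L(x)/L(t^\circ)=\nu^dg(\nu)$, with $d\geq1$ and $g(0)\neq0$. The equation $x=\phi^n(t^\circ)$ becomes $\nu^dg=\lambda^n$. Choose the parity of $n$ so that $\lambda^n/g>0$. For $\nu>0$ the equation then reads
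\begin{equation*}
\nu=\big(\lambda(\nu)^n/g(\nu)\big)^{1/d}.
\end{equation*}
On a fixed interval around $0$, the right hand side is positive and has $C^1$ norm $\cO(n2^{-n/d})$. For large $n$ there is therefore a simple positive solution, and it tends to zero.
\end{proof}

At this zero, $x$ is connected to $a$, $b$ or $c$ respectively. The equation of the whole connection also has a simple zero there, because the remaining steps form a local diffeomorphism which takes $\phi^n(t^\circ)$ to the target for all parameter values.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of proposition \ref{pro:finite}]
Suppose first that $\eps\leq\sigma_*$. Then $G$, and hence $F$, is strictly increasing. Since $F$ commutes with integer translations, all periodic orbits have the same ratio. Write it as $p/q$ in lowest terms. A periodic point of the increasing map $F^q-p$ is fixed, so all periodic points of $f_\mu$ are represented in the set
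\begin{equation*}
P=\{t\in[0,1]\mid F^q(t)=t+p\}.
\end{equation*}
This set is first-order definable in the ordered real field with the restriction of $Z$ to a compact interval. Every subset of $\fR$ definable with restricted analytic functions is a finite union of points and intervals \cite{dd}. Stable periodic points are isolated in $P$, so there are finitely many.

It remains to treat $\eta<\sigma_*<\eps$. Now $f_\mu$ is an analytic non-invertible circle map, and its critical points are non-flat. For such a map there is a $q_0$ such that all periodic orbits of minimal period greater than $q_0$ are hyperbolic and repelling, see \cite[Theorem B]{mms} or \cite[Chapter IV, Theorem B]{ms}. For each $q\leq q_0$, the analytic periodic function $F^q(t)-t-p$ has zeros for only finitely many $p$, and has finitely many isolated zeros modulo $1$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:sn}]
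Write $U=U_{\sigma_*}$. This is an increasing homeomorphism, so $D=G-U$ has the same sign as $F(t)-t$. Substitute $t=hx$ and $\alpha=hB$. By \eqref{eq:E} and \eqref{eq:G}, the function $\Phi(x,B,h)=D(hx)/(\kappa h^3)$ extends analytically to $h=0$, with
\begin{equation*}
\Phi(x,B,0)=(x+B+1)^2(x+B-2)-x^3,\qquad \Phi(x,3,0)=(3x+4)^2.
\end{equation*}
At $(-\frac43,3,0)$ we have $\Phi=\Phi_x=0$, $\Phi_{xx}=18$ and $\Phi_B=\frac{16}3$. The implicit function theorem solves $\Phi=\Phi_x=0$ for $x$ and $B$. This gives $z(h)$ and $\alpha(h)$.

For any fixed $K>2$ and small $h$, we have $\Phi_{xx}>0$ on $|x|\leq K$. So $D>0$ on $|t|\leq Kh$, apart from the double zero $z$. For the other values of $t$ we use
\begin{equation*}
D(t)=\big[U(t+\alpha)-U(t)\big]+\big[U(0)-U(-h)\big]+(\eps-\sigma_*)\big[Z(t+\alpha)-Z(-h)\big].
\end{equation*}
Since $Z$ is generic, $U'(t)/t^2$ has a positive lower bound on $0<|t|\leq\frac34$. Also $2h\leq\alpha\leq4h$ and $\eps-\sigma_*=\cO(h^2)$. For $10h\leq|t|\leq\frac12$ it follows that
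\begin{equation*}
D(t)\geq C_1ht^2-C_2h^2|t|,
\end{equation*}
with positive constants independent of $h$. Taking $K>\max(10,C_2/C_1)$ shows that $D>0$ outside $z+\fZ$. As $U'(z)>0$, this proves iii).

Up to $\cO(h^2)$, the points $b,c,z,w$ equal $-4h,-2h,-\frac43h,-h$, which gives their order. On $[b,b+1]$ the function $G$ first decreases from $y_*$ to $y_*-\cO(h^3)$, and then increases to $y_*+1$. This yields i) and ii). Finally, $\alpha$ and $\tau$ are $\cO(h)$, $G$ tends uniformly to $U$, and $U^{-1}$ is uniformly continuous. This gives iv).
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:rep}]
We work on the saddle-node curve. Let $\psi:[z,1]\to[z,b+1]$ be the inverse of the increasing branch of $F$. It satisfies $\psi(0)=w$, and $\psi(t)<t$ for $t>z$. Thus $\psi^n(t)$ decreases to $z$. By Dini's theorem this convergence is uniform in $t$ and in $h$, as long as $h$ stays in a compact interval of positive values.

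\emph{Sending $0$ to $z$.} Fix a small $\bar h>0$. Choose $N$ such that $g(h)=\psi^N(z+1)$ is negative at $\bar h$. The function $g$ is continuous, and it tends to $1$ as $h\to0$ by lemma \ref{lem:sn} iv). At a zero of $g$ the points $\psi^i(z+1)$, $1\leq i\leq N$, lie in $[0,b+1)$ and are regular. So $F^N(0)=z+1$ is an increasing connection there, and $g$ is analytic near each of its zeros.

The set of non-isolated zeros is thus open and closed in $(0,\bar h)$, hence empty. There are finitely many zeros, and at one of them, say $h_0$, the function $g$ changes sign. So does $F^N(0)-z-1$.

Put $J=[b+1,c+1]$. At $h_0$, apply $\psi^N$ to the inequalities $\psi(z+1)<b+1<c+1<z+1$. This gives
\begin{equation}\label{eq:J}
\psi^N(J)\subset(w,0).
\end{equation}
Choose a compact interval $Y$ around $h_0$ on which \eqref{eq:J} holds and $0,\ldots,F^{N-1}(0)$ remain regular, and at whose ends $F^N(0)-z-1$ has opposite signs.

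Let $h\in Y$. By \eqref{eq:J}, the interval $\psi^i(J)$ lies in $(w,b+1)$ for $1\leq i\leq N$, and in $(z,w)$ for $i>N$. Also $\psi^i(w)\in(z,w)$ for $i\geq1$. All these points are regular, with $F'>0$.

\emph{The contraction.} We have $c<F(c)<z$. Choose $\rho>0$ such that, for all $h\in Y$, the interval $I=[z-\rho,z+\rho]$ lies in $(F(c),w)$ and $F''>0$ on $I$. Let $\chi:I\to(b,c)$ be the inverse of the decreasing branch of $F$. Fix $i\geq1$ such that $\psi^i(J)$ and $\psi^i(w)$ lie in $(z,z+\rho)$ for all $h\in Y$. Put
\begin{equation*}
b^\circ=\psi^i(b+1),\qquad c^\circ=\psi^i(c+1),\qquad w^\circ=\psi^i(w)\ \text{ or }\ \psi^{i+1}(w).
\end{equation*}
Define $\phi_n(t)=\psi^n(\chi(t)+1)$ on $I$. Then $\phi_n>z$ and $\phi_n'<0$, and $F^{n+1}(\phi_n(t))=t+1$ is a connection.

The map $\psi$ sends $[z,z+\rho]$ into itself and is increasing and concave there. The same holds for its iterates, so
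\begin{equation*}
0<(\psi^{n-i})'(x)\leq\frac{\psi^{n-i}(x)-z}{x-z}\qquad\text{for }x\in\psi^i(J),\ n\geq i.
\end{equation*}
The denominator is bounded away from zero. Hence $\phi_n\to z$ and $\phi_n'\to0$, uniformly in $t\in I$ and $h\in Y$.

For large $n$, the map $\phi=\phi_n$ therefore satisfies i) with $Q=n+1$. Its fixed point $a$ is analytic in $h$ and uniformly close to $z$. Take $n$ so large that $a$ is less than $b^\circ$, $c^\circ$ and both choices of $w^\circ$, and that $F^N(0)-a-1$ has opposite signs at the ends of $Y$. This analytic function has an isolated zero in $Y$, which defines $\mu_1$. With $a^\circ=\psi(a)\in(z,a)$, all assertions hold.
\end{proof}

\begin{proof}[Proof of proposition \ref{pro:first}]
For parameter values near $\mu_1$, the map $F$ is analytic and increasing on $[c,a]$, and the points of $(c,a]$ are regular. Put
\begin{equation*}
\omega=\min_{t\in[c,a]}\big(F(t)-t\big).
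\end{equation*}
The minimum is attained at one non-degenerate interior point, so $\omega$ is analytic in the parameters. By \eqref{eq:G} we have $\partial F/\partial\alpha=F'$ at fixed $h,k,\delta$, and thus $\partial\omega/\partial\alpha=1$. We may therefore use $(h,k,\omega,\delta)$ as coordinates. The saddle-node curve is $k=\omega=\delta=0$.

We keep $\delta=0$ and create three connections. Each step moves the parameters by an arbitrarily small amount, so that we stay in the coordinate neighborhoods obtained before.

\emph{Step 1: from $\ell$ to $a$.} On the saddle-node curve $\ell=0$. By lemma \ref{lem:rep} iv), we can apply lemma \ref{lem:steer} along this curve to $x=F^N(\ell)-1$ and $t^\circ=a^\circ$. We obtain a point with a connection $F^{m_0}(\ell)=a+j_0$, at which
\begin{equation*}
r_1=F^{m_0}(\ell)-a-j_0
\end{equation*}
has non-zero derivative with respect to $h$. Near this point $(r_1,k,\omega,\delta)$ are coordinates.

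\emph{Step 2: from $s$ to $c$.} Consider the curve $r_1=\omega=\delta=0$, parametrized by $k$, and put $x=F^{m_0}(s)-j_0$. At $k=0$ we have $s=\ell$, so $x=a$. For small $k\neq0$ we have $s\neq\ell$, so $x\neq a$, because $F^{m_0}$ is a local diffeomorphism. Lemma \ref{lem:steer} with $t^\circ=c^\circ$ gives a point with $k>0$ and a connection $F^{m_2}(s)=c+j_2$. There
\begin{equation*}
r_2=F^{m_2}(s)-c-j_2
\end{equation*}
has a simple zero along the curve, so $(r_1,r_2,\omega,\delta)$ are local coordinates.

\emph{Step 3: from $F(c)$ to $b$.} Consider the curve $r_1=r_2=\delta=0$, parametrized by $\omega$. For $\omega=0$ there is a fixed point in $(c,a)$, which the orbit of $c$ cannot pass. For $\omega>0$ the orbit advances by at least $\omega$ per step while it is in $[c,a]$.

Fix a small $\omega_1>0$, and let $n$ be the first time with $F^n(c)\geq a$ at $\omega_1$. Let $\omega_2$ be the infimum of those $\omega\geq0$ for which one of $F(c),\ldots,F^n(c)$ is at least $a$. For $0\leq\omega<\omega_2$ these points form a non-decreasing sequence below $a$. By continuity, $0<\omega_2\leq\omega_1$, and at $\omega_2$
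\begin{equation*}
c<F(c)<\cdots<F^n(c)=a.
\end{equation*}
The function $x=F^n(c)$ is analytic near $\omega_2$ and is not identically $a$. Lemma \ref{lem:steer} with $t^\circ=b^\circ$ gives a connection from $F(c)$ to $b$. Its equation
\begin{equation*}
r_3=F^{m_1}(c)-b-j_1
\end{equation*}
has a simple zero along the curve. Near this final point $\mu_0$, the functions $(r_1,r_2,r_3,\delta)$ are coordinates.

Let $\Sigma$ be a small disc around $\mu_0$ in the surface $r_1=r_3=0$. The critical point $c$ of $F$ is smooth and non-degenerate. On $\Sigma$, the function $F^{m_1}(t)-b-j_1$ is therefore $(t-c)^2$ times a non-vanishing analytic function. Near $b$, the function $G(t)-y_*-\delta$ is $(t-b)^2$ times a negative analytic function. Composing the two gives \eqref{eq:A} with $\Delta=\delta$. Since $\Gamma=r_2$, the point $\mu_0$ is a loop.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:exit}]
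For $\mu\in\Sigma$ and $\xi$ near $0$, put
\begin{equation*}
T(\xi)=L\big(F^{m_0}(V(\xi))-j_0\big).
\end{equation*}
Then $T(0)=0$ and $T'(0)\neq0$. So $T^{-1}(y)=yS(y,\mu)$, with $S$ analytic and non-zero. Let $n$ run through the large integers for which $(-1)^n$ is the sign of $T'(0)$, and define
\begin{equation*}
\xi_n^t=T^{-1}\big(\lambda^nL(t^\circ)\big).
\end{equation*}
This is positive, because $L(t^\circ)>0$. On a smaller disc $\Sigma$ we have $\xi^t_n=\cO(2^{-n})$, and the gradient of $\log\xi_n^t$ is $\cO(n)$. This proves i).

The point $V(\xi_n^t)$ is connected to $\phi^n(t^\circ)$, from there by $n$ laps to $t^\circ$, and from there to $t$. The derivatives along these three connections have signs $(-1)^n$, $(-1)^n$ and $+1$, so their concatenation is increasing. The laps contribute $nQ$ to its length and nothing to its defect. This proves ii). The two choices of $w^\circ$ give different values of $d_w$, so one of them has $d_w\neq1$.
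\end{proof}

\begin{proof}[Proof of proposition \ref{pro:repro}]
By a \emph{unit} we mean an analytic function that does not vanish near the point under consideration.

\emph{The return map.} Use the coordinate $x=\pm(t-c)H^{1/4}$ near $c$, so that $A=\Delta-x^4$. In the coordinates $u$ and $x$, the map $F^{m_2}-j_2$ takes the form
\begin{equation*}
x=X(u)=\gamma+Mu+\cO(u^2),
\end{equation*}
with coefficients analytic on $\Sigma$ near $\mu_0$. Choose the sign of $x$ so that $M>0$. Since $\gamma$ is $\Gamma$ times a unit, $(\Delta,\gamma)$ are coordinates on $\Sigma$ centered at $\mu_0$.

Let $p$ and $q$ be as in \eqref{eq:pq}. For $t$ near $s$ we have $G(F^{q-1}(t))=y_*+p+\Delta-X(u)^4$. Where $X(u)^4>\Delta$, all the points $t,\ldots,F^{q-1}(t)$ are smooth, and by \eqref{eq:W} the map $F^q-p$ reads
\begin{equation*}
u\mapsto\sqrt{X(u)^4-\Delta}.
\end{equation*}
By lemma \ref{lem:sink}, there is a persistent stable orbit with $F^q(t)=t+p$ at every point of the arc
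\begin{equation}\label{eq:arc}
\Delta=\gamma^4,\qquad \gamma>0\text{ small}.
\end{equation}

\emph{Choice of the new parameter value.} Consider first the system
\begin{equation*}
\Delta=\xi_n^w,\qquad \gamma=(\xi_n^w)^{1/4}.
\end{equation*}
Its right hand sides tend to zero in $C^1$. For large $n$ the contraction principle gives a solution $\hat\mu$ with invertible Jacobian. It lies on the arc \eqref{eq:arc} and tends to $\mu_0$ as $n\to\infty$. Fix a large $n$.

Near $\hat\mu$, the function $\gamma^4-\xi_n^w$ is $\gamma-(\xi_n^w)^{1/4}$ times a unit. Hence $\Delta-\xi_n^w$ and $\Delta-\gamma^4$ are coordinates centered at $\hat\mu$. For large $n'$, the same argument shows that
\begin{equation}\label{eq:new}
\Delta-\xi_n^w=0,\qquad \Delta-\gamma^4-\xi_{n'}^c=0
\end{equation}
has a solution $\tilde\mu$ with invertible Jacobian, which tends to $\hat\mu$ as $n'\to\infty$. Take $n'$ so large that $\gamma>0$ at $\tilde\mu$ and that the stable orbit at $\hat\mu$ continues to $\tilde\mu$. In particular $\tilde\mu\neq\mu_0$. It remains to check that $\tilde\mu$ is a loop.

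\emph{The orbit of $c$.} At $\tilde\mu$ the value $A(c)=\xi_n^w$ is small and positive. So $F^{m_1}(c)$ is now smooth, and near $c$
\begin{equation*}
F^{m_1+1}(t)=V(A(t))+j_1.
\end{equation*}
Continue along the increasing connection from $V(\xi_n^w)$ to $w$, and let $\tilde m_1$ and $\tilde j_1$ be the total number of steps and the total shift. Since $G(w)=y_*$ and $G'(w)>0$, we get
\begin{equation*}
G(F^{\tilde m_1}(t))-y_*-\tilde j_1=\Theta(A(t),\mu),
\end{equation*}
where $\Theta(\xi,\mu)$ is analytic, $\Theta_\xi>0$ and $\Theta(\xi_n^w(\mu),\mu)=0$. Substitution of \eqref{eq:A} gives
\begin{equation*}
\Theta(A(t),\mu)=\tilde\Delta-(t-c)^4\tilde H,\qquad \tilde\Delta=\Theta(\Delta,\mu),
\end{equation*}
with $\tilde H$ analytic and positive. This is part i) of definition \ref{def:loop}. Moreover $\tilde\Delta$ is $\Delta-\xi_n^w$ times a unit.

\emph{The orbit of $s$.} At $\tilde\mu$ this orbit passes through $m_2$ regular points and arrives, modulo $1$, at the point $t_0$ with coordinate $x=\gamma$. There
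\begin{equation*}
A(t_0)=\Delta-\gamma^4=\xi_{n'}^c>0,\qquad \frac{dA}{dx}=-4\gamma^3\neq0.
\end{equation*}
The points $t_0,\ldots,F^{m_1-1}(t_0)$ are smooth because they are close to the orbit of $c$ at $\mu_0$. The first relation shows that $F^{m_1}(t_0)$ is smooth too. The second relation and the chain rule show that all these points are regular. The next point is $V(\xi^c_{n'})$ modulo $1$, which is connected to $c$. This proves part ii), and shows that $\tilde\Gamma$ is $\Delta-\gamma^4-\xi_{n'}^c$ times a unit. Part iii) follows because \eqref{eq:new} has invertible Jacobian at $\tilde\mu$.

Finally, $\tilde m_1$ is $m_1+1$ plus the length of the connection to $w$, so it tends to infinity with $n$. Likewise $\tilde m_2$ is $m_2+m_1+1$ plus the length of the connection to $c$. Adding the corresponding shifts gives \eqref{eq:defects}.
\end{proof}

\begin{proof}[Proof of theorem \ref{the:main}]
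By lemmas \ref{lem:sn} and \ref{lem:rep} and proposition \ref{pro:first}, we can take $\Sigma$ inside the given neighborhood of $\mu_*$. On $\Sigma$ we have $h,k>0$, and thus $\eps,\eta>\sigma_*$.

Generation $0$ consists of the first loop and a closed disc around it in $\Sigma$. Given a loop of generation $i$ with its disc, apply proposition \ref{pro:repro} twice. This gives two different loops in the interior of the disc, both with $\tilde m_1\geq(i+1)^3$. Surround them by disjoint closed discs of diameter less than $2^{-i}$, contained in the previous disc, and so small that the new stable orbits persist throughout. These loops and discs form generation $i+1$. The points that belong to a disc of every generation form a Cantor set.

Let $\mu$ be such a point. For each $i$, the map $f_\mu$ has a persistent stable orbit of ratio $p_i/q_i$, given by \eqref{eq:pq} for the corresponding loop of generation $i$. We have $q_i>i^3$, and in terms of the defects of that loop
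\begin{equation*}
Qp_i-q_i=e_1+e_2-1.
\end{equation*}
By \eqref{eq:defects}, $e_1$ is an affine function of $i$ with slope $d_w-1\neq0$, and so $e_2$ is a polynomial in $i$ of degree exactly two. Consequently
\begin{equation*}
\frac{p_i}{q_i}-\frac1Q=\frac{Qp_i-q_i}{Qq_i}
\end{equation*}
is non-zero for large $i$ and tends to zero. The ratios $p_i/q_i$ thus take infinitely many values. Orbits with different ratios are different, which completes the proof.
\end{proof}

\end{document}
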